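# Block Proximal Splitting in Hadamard Spaces and a Dimension Threshold for the Fermat–Torricelli Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A splitting method for the Fermat–Torricelli problem handles a few points at a time. We determine how many it must handle to converge fast in a Hadamard space of which only the dimension is known. Fix $k\ge2$, and let a query return a distance or a weighted barycenter of at most $k$ points already constructed. In every Hadamard space of dimension at most $k$, a randomized algorithm solves the problem for $m$ points, to accuracy $\varepsilon$ relative to their diameter, with $C_k(m\log(1/\varepsilon))^{O(k)}$ queries. No local compactness or lower curvature bound is assumed. In dimension $k+1$, every algorithm built from these queries needs at least $c_k/\varepsilon$ of them in the worst case. The same threshold holds for Fréchet means and circumcenters. For sums of Lipschitz convex functions, accessed through values, geodesic segments and resolvents of weighted blocks of $k$ summands, polylogarithmic query complexity is again possible exactly up to dimension $k$. The main tool is an effective form of Helly's theorem.

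**Keywords:** Hadamard space, proximal splitting, Fermat–Torricelli problem, barycenter, Helly's theorem, query complexity.

**Mathematics Subject Classification 2020:** 90C25, 90C60, 53C23, 52A35

## 1 Introduction

Fermat asked for the point of the plane whose distances to three given points have the least sum, and Torricelli constructed it. For points $a_1,\dots,a_m$ of a Hadamard space $X$, the question belongs to the family of problems

$$\min_{x\in X} f(x),\qquad f(x)=G\big(d(x,a_1),\dots,d(x,a_m)\big). \tag{1.1}$$

Here $G:\mathbb R^m\to\mathbb R$ is a known convex function, nondecreasing in each variable and 1-Lipschitz for the maximum norm. Taking a weighted $\ell^p$-mean of the distances gives the **Fermat–Torricelli point** for $p=1$, the **barycenter** or Fréchet mean for $p=2$, and the **circumcenter** for $p=\infty$.

The methods available in every Hadamard space move along one geodesic at a time. Sturm's inductive mean [20] approaches the barycenter with mean squared error $O(1/N)$ after $N$ steps. Bačák [1] introduced cyclic and random proximal splitting in this setting. For the Fermat–Torricelli problem, these methods and the subgradient methods of Goodwin, Lewis, López-Acedo and Nicolae have complexity $O(\varepsilon^{-2})$; see [11]. Goodwin and Lewis [9] obtain $O(\varepsilon^{-1})$ for circumcenters.

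Bounds polylogarithmic in $1/\varepsilon$ are known under extra structure. Examples are the Euclidean algorithm of [6], cutting planes on the cells of a finite cubical complex [10], and volume-dependent cutting planes on manifolds [19]. Dimension alone gives little control over the geometry. A finite set can have a noncompact closed convex hull [8], even in a cone over a graph [17]. For general convex functions on the hyperbolic plane, the query complexity grows with the radius of the domain [7].

Kundu, Paul and Choudhury [16] ask how fast splitting converges, and when it stops, for a generalized Fermat–Torricelli problem whose terms are grouped into blocks. They do not assume local compactness. Their hypotheses compare the solution set with the minimizers of a single summand, and in their Fermat–Torricelli example the solution is a data point. We ask instead how large the blocks must be for fast convergence on arbitrary data.

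A **$k$-point algorithm** keeps a list of points, initially the data. A *query* either returns the distance between two listed points or appends a barycenter, with chosen weights, of at most $k$ listed points. The output is a listed point. Random choices and computations with real numbers are free, and there is no other access to $X$. For $k=2$ the new points are points of geodesic segments. The resolvent of a block of $k-1$ distance terms is a barycenter of $k$ points (Remark 1).

**Theorem 1.1.** *Let $k\ge2$ and $m\ge2$, and put $R=\max_i d(a_1,a_i)$.*

*(i) For $0<\varepsilon\le1/4$ there is a randomized $k$-point algorithm with the following property. In every Hadamard space of dimension at most $k$, it makes at most $C_k(m\log(1/\varepsilon))^{Ck}$ queries and, with probability at least $1-\varepsilon$, returns $x$ with $f(x)\le\min f+\varepsilon R$. The constant $C$ is absolute.*

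*(ii) For every $N\ge1$ there are a locally compact Hadamard space of dimension $k+1$ and $k+1$ points in it with the following property. Let $f$ be the equally weighted $\ell^p$-mean of the distances, $1\le p\le\infty$. Every point produced by a $k$-point algorithm within $N$ queries satisfies*

$$f(x)-\min f\ge \frac{R}{2048\,k^6N}.$$

*The minimum is sharp, but no finite number of queries reaches it.*

The paper makes three contributions.

1. **An effective Helly theorem** (Theorem 4.1). In dimension at most $k$, suppose that $k+1$ nonnegative Lipschitz convex functions have a common zero. From common zeros of every $k$ of them, we compute an approximate common zero of all of them at polylogarithmic cost.
2. **The threshold for points** (Theorem 1.1). In particular, geodesics alone achieve polylogarithmic complexity in all two-dimensional Hadamard spaces, while no fixed block size does so in all finite dimensions.
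3. **The threshold for convex sets** (Theorem 6.1). This covers the generalized problem of [16, 18] when its maps are Lipschitz.

Barycentric simplices and their relation to dimension are due to Kleiner [15]. That two fillings of a cycle in top dimension must overlap is a familiar principle of that theory. We apply it along a single Lipschitz curve, produced by a resolvent, and so turn it into a lower bound on a probability. Construction of means by finitely many geodesics was considered by Bërdëllima [3].

Section 2 collects the tools. Section 3 constructs a descent step, and Section 4 iterates it. Section 5 proves Theorem 1.1, and Section 6 treats the generalized problem.

## 2 Preliminaries

Throughout, $X$ is a Hadamard space, that is, a complete CAT(0) space [2, 4]. We write $(1-t)x\oplus ty$ for points of geodesics. For vectors, $|\cdot|$ is the $\ell^1$ norm and inequalities are coordinatewise.

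### 2.1 Barycenters and Resolvents

Call $g$ *strongly convex* if

$$g((1-t)x\oplus ty)\le(1-t)g(x)+tg(y)-t(1-t)d^2(x,y).$$

Each function $d^2(\cdot,z)$ is strongly convex. A continuous strongly convex function has a unique minimizer $x^*$, and

$$g(x)\ge g(x^*)+d^2(x,x^*). \tag{2.1}$$

For a probability vector $p$, the barycenter $z$ of $y_1,\dots,y_k$ is the minimizer of $\sum p_id^2(\cdot,y_i)$. Jensen's inequality $g(z)\le\sum p_ig(y_i)$ holds for continuous convex $g$ [20, Theorem 6.2]. For such $g$, the resolvent $y\mapsto\operatorname{argmin}(d^2(\cdot,y)+g)$ is nonexpansive [2, Section 2.2].

### 2.2 Dimension

We write $\dim X\le k$ if every compact subset of $X$ has covering dimension at most $k$. This agrees with the geometric dimension of [15].

**Theorem 2.1.** [13, Theorem VI 1] *A continuous map from a compact metric space of dimension at most $k$ to $\mathbb R^{k+1}$ is a uniform limit of continuous maps that omit $0$.*

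**Theorem 2.2.** (Helly's theorem; [14], see also [15]) *Let $\dim X\le k$. If finitely many convex subsets of $X$ have empty intersection, then so do some $k+1$ or fewer of them.*

### 2.3 A Minimax Lemma

**Lemma 2.3.** *Let $\psi:X\to\mathbb R^n$ be continuous, and let $Q\subset\mathbb R^n$ be compact and convex. Suppose that for each $q\in Q$ the function $\langle q,\psi\rangle$ is strongly convex, with minimizer $x_q$, and that $|q|,|\psi(x_q)|\le A$. Let $x^*$ minimize $\Psi=\max_{q\in Q}\langle q,\psi\rangle$.*

*(i) Some $q\in Q$ satisfies $x^*=x_q$ and $\Psi(x^*)=\langle q,\psi(x^*)\rangle$.*

*(ii) With $O_n(\log(2+A/\delta))$ evaluations of $x_q$ and $\psi(x_q)$, one finds $q\in Q$ with $d(x_q,x^*)\le\delta$.*

*Proof.* The function $W(q)=\langle q,\psi(x_q)\rangle$ is concave, with supergradient $\psi(x_q)$. Two applications of (2.1) give

$$2d^2(x_q,x_{q'})\le\langle q-q',\psi(x_{q'})-\psi(x_q)\rangle,$$

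so $x_q$ is continuous in $q$. Let $q$ maximize $W$, take $q'\in Q$, and put $q_t=q+t(q'-q)$. Then

$$W(q)\ge W(q_t)\ge W(q)+t\langle q'-q,\psi(x_{q_t})\rangle .$$

Letting $t\downarrow0$ gives $\langle q'-q,\psi(x_q)\rangle\le0$. Hence $\Psi(x_q)=W(q)\le\min\Psi$, which proves (i).

For every $q'\in Q$,

$$W(q')+d^2(x_{q'},x^*)\le\langle q',\psi(x^*)\rangle\le\max W .$$

It therefore suffices to maximize $W$ within $\delta^2$. The center of gravity method has error at most $2A^2(1-1/e)^{N/n}$ after $N$ evaluations [5, Theorem 2.1]. ∎

**Remark 1.** Suppose that no point is strictly closer than $z$ to all of $y_1,\dots,y_k$. Then $z$ minimizes $\max_i\,(d^2(\cdot,y_i)-d^2(z,y_i))$. By Lemma 2.3(i), with $Q$ the simplex, $z$ is a barycenter of the $y_i$. This applies to Fermat–Torricelli points of $k$ points and to resolvents of $k-1$ distance terms.

## 3 A Descent Step

In this section $k\ge2$, $\dim X\le k$ and $\operatorname{diam}X\le1$. We are given:

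- a map $\phi=(\phi_0,\dots,\phi_k):X\to[0,\infty)^{k+1}$ with convex components and $|\phi(x)-\phi(y)|\le L\,d(x,y)$, where $L\ge2$;
- points $x_0,\dots,x_k$ with $\phi(x_l)\le e_l$, the $l$-th basis vector.

An evaluation of $\phi$ counts as a query. We assume that $\phi(b)=0$ for some point $b$, which the algorithm does not know. Convexity gives $|\phi|\le1$ on the convex hull of the $x_l$. Our aim is to improve this bound by an amount of order $1/\log L$.

Fix the constants

$$K=2(k+1),\quad \tau=\frac1{6kT},\quad s=\frac{\tau}{25K},\quad \eta=\frac{s}{100K^2},\quad \delta=\frac{\eta}{12L},$$

where $T$ is the least positive integer for which $(3/4)^TL\le\eta$. Both $T$ and $1/\eta$ are of order $\log L$, with constants depending on $k$.

### 3.1 Marked Points

A vector $\nu$ is a *bound* for $x$ if $\phi(x)\le\nu$ and $|\nu|\le1$. In that case

$$|\nu-\phi(x)|\le1-|\phi(x)|. \tag{3.1}$$

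A *marked point* is a pair $(x,\lambda)$ in which $\lambda$ is a bound for $x$ and $|\lambda|=1$. If $(u,\lambda)$ and $(v,\mu)$ are marked, so is $(y_t,\lambda^t)$, where

$$y_t=(1-t)u\oplus tv,\qquad \lambda^t=(1-t)\lambda+t\mu .$$

Thus $k$ geodesic steps produce a point with any prescribed mark. Since $\sum_l\min(\lambda_l,\mu_l)=1-\frac12|\lambda-\mu|$, we also have

$$|\phi(u)|\le1-\tfrac12|\lambda-\mu|+L\,d(u,v). \tag{3.2}$$

We therefore try to bring two points together while keeping their marks apart. We measure marks by Hilbert's projective metric

$$h(\lambda,\mu)=\max_l\log\frac{\mu_l}{\lambda_l}-\min_l\log\frac{\mu_l}{\lambda_l}.$$

For marks whose coordinates are all at least $1/K$,

$$|\lambda-\mu|\le h(\lambda,\mu)\le K|\lambda-\mu|. \tag{3.3}$$

For the first inequality, apply $a-a'\le a\log(a/a')$ to the positive and negative parts of $\lambda-\mu$. The second is the Lipschitz bound for the logarithm.

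If $h(\lambda,\mu)\ge s$, to *trim* the pair means to replace $(v,\mu)$ by $(y_t,\lambda^t)$ with $h(\lambda,\lambda^t)=s$. By (3.3), $t\le s/|\lambda-\mu|$.

### 3.2 Two Resolvents

Let $I\subset\{0,\dots,k\}$ have $k-1$ elements, and put $\pi(x)=(d^2(x,x_l))_{l\in I}$. For $q\in[0,2\tau]^I$ and $r\in\mathbb R^I$ define

$$B_q(y)=\operatorname*{argmin}_x\Big\{d^2(x,y)+\sum_{l\in I}q_l\pi_l(x)\Big\},$$

$$J_r(y)=\operatorname*{argmin}_x\Big\{d^2(x,y)+2\tau\sum_{l\in I}(\pi_l(x)-r_l)^+\Big\}.$$

The point $B_q(y)$ is a barycenter of $k$ points. Extend $q$ by zero outside $I$, and note that $|q|\le1$. By Jensen's inequality,

$$\nu\text{ is a bound for }y\ \Longrightarrow\ \frac{\nu+q}{1+|q|}\text{ is a bound for }B_q(y). \tag{3.4}$$

The map $J_r$ is nonexpansive. By (2.1), $J_r(y)$ is also jointly continuous in $(r,y)$. Apply Lemma 2.3 to $\psi=(d^2(\cdot,y),\pi-r)$ and $Q=\{1\}\times[0,2\tau]^I$. It gives, for each $r$ and $y$, a vector $q$ with

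$$J_r(y)=B_q(y),\qquad \pi_l(J_r(y))=r_l\ \text{ whenever }0<q_l<2\tau . \tag{3.5}$$

For $r\in[0,1]^I$ it also finds a point $B_{q'}(y)$ within $\delta$ of $J_r(y)$, using $O_k(\log L)$ queries. If $y$ is marked, we mark this point by (3.4) and call it a *marked approximation* of $J_r(y)$.

### 3.3 The Algorithm

**Algorithm 3.1.** Start with marked points $(u,\lambda)$ and $(v,\mu)$, where $\lambda$ is uniform and $h(\lambda,\mu)=s$. Repeat the following trial. A replacement of the pair ends the trial.

1. Put $D=d(u,v)$. If $LD\le\eta$, return $u$.
2. Choose indices $i$ and $j$ at which $\mu_l/\lambda_l$ is smallest and largest. Let $I$ consist of the other indices. Put $u'=B_{(\tau,\dots,\tau)}(u)$, with mark $\lambda'$ given by (3.4), and put $r=\pi(u')$.
3. Compute a marked approximation $(z,\nu)$ of $J_r(v)$. If $d(u',z)\le\frac34D$, replace the pair by $(u',\lambda'),(z,\nu)$ and trim it.
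4. Draw $t$ uniformly from $[0,1]$ and compute a marked approximation $(z,\nu)$ of $J_r(y_t)$. If $|\phi(z)|\le1-\eta$, return $z$. If $|\nu-\lambda'|\ge2s$, replace the pair by $(u',\lambda'),(z,\nu)$ and trim it.

We first record its invariants. The initial marks have coordinates at least $3/(4(k+1))$. A replacement divides the smallest coordinate by at most $1+2k\tau$, and $(1+2k\tau)^T\le e^{1/3}<3/2$. So all coordinates remain at least $1/K$ through $T$ replacements.

Since $2\tau a^+\ge\tau a$, with equality at $a=0$, we have $u'=J_r(u)$. Hence

$$c(t):=J_r(y_t)$$

is a $D$-Lipschitz curve starting at $u'$. After Step 1 we also have $\delta\le D/12$.

In Step 3 trimming is possible, because (3.4) preserves the ratio of coordinates $i$ and $j$, so that $h(\lambda',\nu)\ge s$. In Step 4 it is possible by (3.3), and it leaves a distance of at most $\frac12(D+\delta)\le\frac34D$.

Each replacement therefore multiplies $D$ by at most $3/4$. After at most $T$ replacements the algorithm stops. If it stops in Step 1, then (3.2) gives

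$$|\phi(u)|\le1-\frac{s}{2K}+\eta\le1-\eta .$$

It remains to show that a trial is unlikely to do nothing. Fix a trial that reaches Step 4, and define

$$H(t,\theta,r')=J_{r'}\big((1-\theta)y_t\oplus\theta b\big),\qquad t,\theta\in[0,1],\ r'\in\mathbb R^I,$$

$$O=\{x:\ |\phi(x)|>1-2\eta,\ \ |\phi(x)-\lambda'|<2s+2\eta\}.$$

The set $O$ is open, and $c(t)=H(t,0,r)$.

**Lemma 3.2.** *(i) If $x=H(t,\theta,r')\in O$, then $\theta<1/2$ and $\pi(x)=r'$.*

*(ii) If $H(t,\theta,r)=H(t',\theta',r)\in O$, then $|t-t'|<1/6$.*

*Proof.* (i) Take $q$ as in (3.5), and put $A=1+|q|\in[1,2]$. Since $\phi(b)=0$, the vector

$$\nu=\frac{(1-\theta)\lambda^t+q}{A}$$

is a bound for $x$. From $1-\theta/A=|\nu|>1-2\eta$ we get $\theta<4\eta\le s<1/2$.

By (3.1), $|\nu-\lambda'|\le2s+4\eta\le3s$. Also $|(1-\theta)\lambda^t-\lambda|\le2s$. So the vector $\zeta=(\lambda+q)/A-\lambda'$ satisfies $|\zeta|\le5s$.

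Put $A'=1+(k-1)\tau$. For $l\in I$,

$$\zeta_i=\lambda_i\Big(\frac1A-\frac1{A'}\Big),\qquad \zeta_l=\frac{q_l-\tau}{A}+(\lambda_l+\tau)\Big(\frac1A-\frac1{A'}\Big).$$

Consequently

$$|q_l-\tau|\le2(|\zeta_l|+2K|\zeta_i|)\le20Ks<\tau .$$

Now (3.5) gives $\pi(x)=r'$.

(ii) Let $\nu,\nu'$ be the two bounds constructed in (i). By (3.1), $|\nu-\nu'|\le4\eta$. Their coordinates $i$ and $j$ are at least $1/(4K)$.

The quotient $\lambda^{t'}_l/\lambda^t_l$ is a monotone function of $\mu_l/\lambda_l$, so its extreme values occur at $i$ and $j$. Therefore

$$\frac{s}{K}|t-t'|\le|\lambda^t-\lambda^{t'}|\le h(\lambda^t,\lambda^{t'})=\Big|\log\frac{\nu_i\nu'_j}{\nu_j\nu'_i}\Big|\le16K\eta .$$

Thus $|t-t'|\le0.16$. ∎

The next lemma is the only place in this section where the dimension is used.

**Lemma 3.3.** *For every $\rho\in(0,d(u',c(1)))$ there is $t\in[0,1]$ with $d(u',c(t))=\rho$ such that $c(t)\notin O$ or $t\notin[\frac16,\frac56]$.*

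*Proof.* Suppose this fails for some $\rho$. Let $\Gamma=c([0,1])$, and let $E$ be the compact set of points $H(t,\theta,r)$ with $t\in\{0,1\}$ or $\theta=1$. By Lemma 3.2, every point of $\Gamma$ at distance $\rho$ from $u'$ lies in the open set $O\setminus E$. Since $\Gamma$ is compact, there is $\sigma>0$ such that

$$|d(x,u')-\rho|\le\sigma\ \text{ and }\ d(x,\Gamma)\le2\sigma\quad\Longrightarrow\quad x\in O\setminus E. \tag{3.6}$$

Define

$$g(x)=\big(d(x,u')-\rho,\ d(x,\Gamma)-\sigma\big)\in\mathbb R^2,$$

and consider $g(H(t,\theta,r))$ on the unit square. The side $\theta=0$ is mapped into the line $\mathbb R\times\{-\sigma\}$, and it runs from the left half-plane to the right half-plane. By (3.6), the images of the other three sides avoid the ray $\{0\}\times(-\infty,0]$. The boundary therefore has winding number $\pm1$ about $0$.

On the $(k+1)$-dimensional cube $\mathcal C=[0,1]^2\times(r+[-1,1]^I)$ put

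$$F(t,\theta,r')=\big(g(H(t,\theta,r')),\ r'-r\big).$$

Move the argument $r'$ of $H$ linearly to $r$, leaving the last component unchanged. Every zero of this homotopy has $r'=r$, so none lies on $\partial\mathcal C$. The homotopy ends at the product of the planar map above and a translation. Hence $F$ has degree $\pm1$ at $0$.

The compact set $H(\mathcal C)$ has dimension at most $k$. By Theorem 2.1 there are continuous maps $\chi:H(\mathcal C)\to\mathbb R^{k+1}$, of arbitrarily small supremum norm, for which $(g,\pi-r)+\chi$ has no zero. Choose one with

$$\sup|\chi|<\min\{\sigma,\ \min_{\partial\mathcal C}|F|\}.$$

Then $F+\chi\circ H$ has nonzero degree, so it vanishes at some $(t,\theta,r')$. The point $x=H(t,\theta,r')$ satisfies $|g(x)|\le\sigma$, so $x\in O$ by (3.6). Lemma 3.2(i) gives $\pi(x)=r'$. Thus $(g,\pi-r)+\chi$ vanishes at $x$, a contradiction. ∎

**Proposition 3.4.** *Algorithm 3.1 returns a point with $|\phi|\le1-\eta$ after an expected number $O_k(\log^2L)$ of queries.*

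*Proof.* In a trial that reaches Step 4,

$$d(u',c(1))>\tfrac34D-\delta\ge\tfrac23D .$$

The function $t\mapsto d(u',c(t))$ is $D$-Lipschitz. By Lemma 3.3, the image of

$$\{t:c(t)\notin O\}\cup[0,\tfrac16)\cup(\tfrac56,1]$$

under this function contains $(0,\frac23D)$. This set therefore has measure at least $2/3$. So $c(t)\notin O$ with probability at least $1/3$.

If Step 4 neither stops nor replaces the pair, then $|\phi(z)|>1-\eta$ and $|\nu-\lambda'|<2s$. Together with (3.1) and $|\phi(z)-\phi(c(t))|\le\eta$, these give $c(t)\in O$.

Each trial thus stops or replaces the pair with probability at least $1/3$. The expected number of trials is at most $3T+1$, and each costs $O_k(\log L)$ queries. ∎

## 4 An Effective Helly Theorem

To iterate the descent step, we apply it where the boundary of the set of values already attained is nearly flat.

**Theorem 4.1.** *Let $k\ge2$, $\dim X\le k$ and $\operatorname{diam}X\le1$. Let $g_0,\dots,g_k$ be nonnegative, convex, 1-Lipschitz functions with a common zero. Suppose that points $z_0,\dots,z_k$ are given with $g_j(z_i)=0$ for $j\ne i$, and let $0<\varepsilon\le1/4$. A randomized $k$-point algorithm that may also evaluate the $g_j$ finds $x$ with $\max_jg_j(x)\le\varepsilon$, using an expected number*

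$$O_k\big(\log^{3k+5}(1/\varepsilon)\big)$$

*of queries.*

*Proof.* We may assume that $\varepsilon$ is small in terms of $k$. Put $L=\varepsilon^{-(k+2)}$, and take $\eta$ from Section 3. Let $\kappa=c_k\eta$, with $c_k\in(0,1)$ so small that $\sigma:=(1-\kappa)^{-k}-(1-\kappa)$ satisfies

$$(k+1)\kappa\le\sigma\le(k+1)\kappa(1+\eta/2).$$

For small $\varepsilon$ we have $\kappa\ge\varepsilon$.

Write $g=(g_0,\dots,g_k)$, and maintain the polyhedron

$$P=\operatorname{conv}\{g(z):z\text{ listed}\}+[0,\infty)^{k+1}.$$

By Carathéodory's theorem and convexity, for each $w\in P$ a point with $g\le w$ is obtained in at most $k+1$ geodesic steps. So we are done once $(\varepsilon,\dots,\varepsilon)\in P$. Until then we perform the following round.

Since $g(z_i)\le e_i$, the set $U=[0,\infty)^{k+1}\setminus P$ lies in $[0,1]^{k+1}$. Let $w^*$ maximize $\prod_jw_j$ on $\overline U$. The maximum is at least $\varepsilon^{k+1}$, so every $w_j^*\ge\varepsilon^{k+1}$.

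The smooth convex set $\{w>0:\prod_j(w_j/w_j^*)\ge1\}$ is contained in $P$, and $w^*$ is a boundary point of both. A hyperplane supporting $P$ at $w^*$ must be tangent to the smaller set. Hence

$$P\subset\Big\{w:\sum_j\frac{w_j}{w_j^*}\ge k+1\Big\}. \tag{4.1}$$

As $(1-\kappa)^k(1-\kappa+\sigma)=1$, we can construct points $x_0,\dots,x_k$ with

$$g_i(x_i)\le(1-\kappa+\sigma)w_i^*,\qquad g_j(x_i)\le(1-\kappa)w_j^*\quad(j\ne i).$$

Put

$$\phi_j=\frac1\sigma\Big(\frac{g_j}{w_j^*}-1+\kappa\Big)^+ .$$

These functions are convex, have a common zero, and satisfy $\phi(x_i)\le e_i$. The Lipschitz constant of $\phi$ is at most $(k+1)/(\sigma\varepsilon^{k+1})\le L$. Proposition 3.4 yields $x$ with $|\phi(x)|\le1-\eta$.

Define $w'_j=(1-\kappa+\sigma\phi_j(x))w_j^*$. Then $g(x)\le w'$ and

$$\sum_j\frac{w'_j}{w_j^*}\le(k+1)(1-\kappa)+\sigma(1-\eta)\le(k+1)\Big(1-\frac{\kappa\eta}2\Big).$$

By (4.1), the box $\prod_j[w'_j,(1+\kappa\eta/2)w'_j]$ lies in $U$ before the round. It lies in $P$ afterwards.

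The boxes of different rounds are therefore disjoint subsets of $[\varepsilon^{k+1}/2,1]^{k+1}$. In logarithmic coordinates they are cubes of side $\log(1+\kappa\eta/2)$ inside a cube of side $O_k(\log(1/\varepsilon))$. Since $\kappa\eta$ is of order $\log^{-2}(1/\varepsilon)$, there are $O_k(\log^{3k+3}(1/\varepsilon))$ rounds. Each has expected cost $O_k(\log^2(1/\varepsilon))$. ∎

## 5 Application to the Fermat–Torricelli Problem

### 5.1 From Feasibility to Minimization

Let $B\subset X$ be convex and contain a listed point, and let $f_1,\dots,f_m:B\to[0,1]$ be convex. A *level test* takes $\rho\in[0,1]^m$ and $\delta>0$. It returns a point of $B$ with $f_i\le\rho_i+\delta$ for all $i$, or it reports failure. It may report failure only if no point of $B$ satisfies $f_i\le\rho_i$ for all $i$.

**Lemma 5.1.** *Let $G$ be as in (1.1). The function $f=G(f_1,\dots,f_m)$ can be minimized on $B$ within $\varepsilon$ by $n$ level tests with $\delta\ge2^{-n}$, where $n=(m\log(1/\varepsilon))^{O(1)}$.*

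*Proof.* Assume $G(0)=0$. The function

$$\vartheta(\rho)=\inf_{x\in B}\max_i\,(f_i(x)-\rho_i)$$

is convex on $\mathbb R^m$. Its value lies in $[c_0,c_0+1]$, where $c_0=-\min_i\rho_i$. Bisect this interval, testing the levels $\min(\rho_i+c,1)$. After $O(\log(1/\delta))$ tests we know $\vartheta(\rho)$ within $2\delta$, and we have $x_\rho\in B$ with

$$\max_i\,(f_i(x_\rho)-\rho_i)\le\vartheta(\rho)+2\delta .$$

Put $\widehat G=G+\vartheta^+$. This function is convex and 2-Lipschitz for the maximum norm. It satisfies

$$\widehat G(f_1(x),\dots,f_m(x))=f(x),\qquad f(x_\rho)\le\widehat G(\rho)+2\delta .$$

A convex function given by an approximate evaluation oracle can be approximately minimized over a cube in oracle-polynomial time [12, Theorem 4.3.13]. This produces $\rho$ with $\widehat G(\rho)\le\min_{[0,1]^m}\widehat G+\varepsilon/2$. The number of evaluations and the number of digits required are polynomial in $m$ and $\log(1/\varepsilon)$. Return $x_\rho$, computed with $\delta\le\varepsilon/4$. ∎

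### 5.2 Dimension at Most k

*Proof of Theorem 1.1(i).* Assume $R>0$. Projection onto the closed ball of radius $R$ about $a_1$ increases none of the distances $d(\cdot,a_i)$, and barycenters of points of this ball stay in it. Replace $X$ by this ball and rescale so that $R=1/2$. Then $\operatorname{diam}X\le1$.

We construct a level test for $f_i=d(\cdot,a_i)$. For a nonempty index set $S$ put

$$M_S=\max_{i\in S}\big(d^2(\cdot,a_i)-\rho_i^2\big),$$

and write $M$ when $S$ contains all indices. These functions are strongly convex and 2-Lipschitz, with values in $[-1,1]$. Let $\delta_0=(\delta/2)^4$. For each $S$ with at most $k+1$ elements, we compute $x_S$ with

$$M_S(x_S)\le\min M_S+4\delta_0 . \tag{5.1}$$

If $S$ has at most $k$ elements, apply Lemma 2.3 with $Q$ the simplex. It gives (5.1) even with error $\delta_0$, using $O_k(\log(1/\delta_0))$ queries.

If $S$ has $k+1$ elements, take $c\in[-1,1]$ and put

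$$g_j=\tfrac12\big(d^2(\cdot,a_j)-\rho_j^2-c-\delta_0\big)^+,\qquad z_j=x_{S\setminus\{j\}}\qquad(j\in S).$$

When $c\ge\min M_S$, the hypotheses of Theorem 4.1 hold, and it produces $x$ with $M_S(x)\le c+3\delta_0$. This inequality can be checked directly.

Abandon a run if it cannot be continued or exceeds twice the bound on its expected cost. For $c\ge\min M_S$, a run then succeeds with probability at least $1/2$. Make $n'$ independent runs for each $c$, and bisect on $c$ down to an interval of length $\delta_0$. This gives (5.1), except with probability $O(2^{-n'}\log(1/\delta_0))$.

Let $x^*$ minimize $M$. The convex sets $\{d^2(\cdot,a_i)-\rho_i^2<M(x^*)\}$ have no common point. By Theorem 2.2, some $S$ with at most $k+1$ elements satisfies $\min M_S=M(x^*)$. Then $x^*$ also minimizes $M_S$. By (2.1) and (5.1), $d(x_S,x^*)\le2\sqrt{\delta_0}$, so

$$M(x_S)\le M(x^*)+\delta^2 .$$

If the levels $\rho_i$ are feasible, then $M(x^*)\le0$, and $d(x_S,a_i)\le\rho_i+\delta$ for every $i$. Checking all the points $x_S$ therefore gives a level test. It costs

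$$O_k\big(m^{k+2}\,n'\log^{3k+6}(2/\delta)\big)$$

queries.

Apply Lemma 5.1 with accuracy $\varepsilon/2$. A choice $n'=O_k(\log(mn/\varepsilon))$ makes the total failure probability at most $\varepsilon$. The stated bound follows. ∎

### 5.3 Dimension k+1

Fix $0<\omega\le1/(4k)$. Let $\Delta$ be a regular Euclidean $k$-simplex, with vertices $v_0,\dots,v_k$, whose facets have circumradius $\omega$. Its edge length $a$ and its circumradius $\omega'$ are

$$a=\omega\sqrt{\frac{2k}{k-1}}\le2\omega,\qquad \omega'=\frac{k\omega}{\sqrt{k^2-1}} .$$

Put

$$\alpha=\frac{\omega'-\omega}2\ge\frac{\omega}{4k^2},\qquad \beta=\omega+\alpha .$$

Attach a segment of length $\ell=\pi/2-\beta$, called a *leg*, at each vertex of $\Delta$. The resulting space $\Sigma$ is compact and CAT(0), and its diameter is $2\ell+a<\pi$.

Let $X$ be the Euclidean cone over $\Sigma$, with apex $o$ and metric

$$d^2\big((r,\xi),(r',\xi')\big)=r^2+r'^2-2rr'\cos d_\Sigma(\xi,\xi').$$

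By Berestovskii's theorem [4, II.3.14], $X$ is CAT(0). It is complete, locally compact and of dimension $k+1$. The data are $a_i=(1,\zeta_i)$ for $0\le i\le k$, where $\zeta_i$ is the tip of the $i$-th leg.

**Lemma 5.2.** *For all $x\in X$,*

$$\frac1{k+1}\sum_id(x,a_i)\ge1+\frac\alpha2\,d(x,o).$$

*Proof.* We have $d((r,\xi),a_i)\ge1-r\cos d_\Sigma(\xi,\zeta_i)$. So it suffices to show that

$$\Theta(\xi):=\frac1{k+1}\sum_i\cos d_\Sigma(\xi,\zeta_i)\le-\frac\alpha2 .$$

For $\xi\in\Delta$, the $i$-th term is

$$\sin(\beta-d_\Sigma(\xi,v_i))\le\beta-d_\Sigma(\xi,v_i)+a^3/6 .$$

By convexity and symmetry, the mean distance from $\xi$ to the vertices is at least $\omega'$. Since $a^3/6\le\alpha/3$, we get $\Theta\le-\alpha/2$ on $\Delta$.

At height $\sigma$ on a leg,

$$\Theta(\sigma)=\frac{\sin(\beta+\sigma)-k\sin(a-\beta+\sigma)}{k+1}=\Theta(0)\cos\sigma+\Theta'(0)\sin\sigma .$$

Here $\Theta(0)\le-\alpha/2$ and $\Theta'(0)\le(1-3k/4)/(k+1)\le-1/6$. The claim follows from $\cos\sigma+\sin\sigma\ge1$. ∎

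Define

$$\Phi(r,\xi)=r\cos\big(\omega+d_\Sigma(\xi,\Delta)\big).$$

Then $0\le\Phi(x)\le d(x,o)$ and $\Phi(a_i)=\sin\alpha$.

**Lemma 5.3.** *If $z$ is the barycenter of $y_1,\dots,y_k$ with weights $p_i$, then*

$$\Phi(z)\ge\cos\omega\sum_ip_i\Phi(y_i).$$

*Proof.* We may assume that the sum is positive. Write $y_i=(r_i,\xi_i)$ and $\sigma_i=d_\Sigma(\xi_i,\Delta)$, and put

$$V(\xi)=\sum_ip_ir_i\cos d_\Sigma(\xi,\xi_i).$$

The projections of the $\xi_i$ to $\Delta$ are at most $k$ points, of diameter at most $a$. By Jung's theorem, some point of their convex hull is within $a\sqrt{(k-1)/(2k)}=\omega$ of all of them. Hence $\max V\ge\sum_ip_i\Phi(y_i)$.

The formula for the metric shows that $z=(r,\xi)$, where $r=V(\xi)=\max V$. If $\xi\in\Delta$, then $\Phi(z)=r\cos\omega$ and we are done.

Otherwise $\xi$ lies at height $\sigma>0$ on the leg at some $v_j$. Put $t_i=\sigma_i$ if $\xi_i$ is on that leg, and $t_i=-d_\Sigma(v_j,\xi_i)$ if it is not. Since $a\le2\omega$, we have $|\omega+t_i|\le\omega+\sigma_i$ in both cases.

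Along the leg, $V=\sum_ip_ir_i\cos(\sigma-t_i)$. Maximality gives

$$\sum_ip_ir_i\sin(\sigma-t_i)=0 .$$

This also holds at the tip, where maximality makes the sum nonpositive while every term is nonnegative. Therefore

$$\Phi(z)=r\cos(\omega+\sigma)=\sum_ip_ir_i\cos(\omega+t_i)\ge\sum_ip_i\Phi(y_i).\qquad∎$$

*Proof of Theorem 1.1(ii).* Every $\ell^p$-mean dominates the arithmetic mean, and $f(o)=1$. By Lemma 5.2, $o$ is a sharp minimizer:

$$f(x)-f(o)\ge\frac\alpha2\,d(x,o).$$

By Lemma 5.3, every point produced within $n$ queries satisfies

$$d(x,o)\ge\Phi(x)\ge\sin\alpha\,\cos^n\omega>0 .$$

So $o$ is never reached.

Now take $\omega=1/(4k\sqrt N)$. Then $\cos^N\omega\ge127/128$, and after $N$ queries

$$d(x,o)\ge\frac\alpha2\ge\frac1{32k^3\sqrt N},\qquad f(x)-\min f\ge\frac1{1024k^6N}.$$

Finally, $R\le2$. ∎

**Remark 2.** The bound holds for $N$ parallel rounds, each of which forms all $k$-point barycenters of all earlier points. Its order in $N$ is attained with $k=2$, by [20] for the distance to the barycenter and by [9] for the circumradius. For these two problems, blocks of a fixed size below the dimension therefore do not improve the worst-case order in $N$.

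## 6 The Generalized Fermat–Torricelli Problem

The problem of [16] is to minimize a weighted sum of functions $d(T_ix,Q_{ij})$, where the maps $T_i$ preserve geodesics and the sets $Q_{ij}$ are closed and convex. If the $T_i$ are Lipschitz, then after normalization it is a case of

$$\min_{x\in X}f(x),\qquad f=\sum_{i=1}^mw_if_i . \tag{6.1}$$

Here $w$ is a probability vector and each $f_i$ is convex and 1-Lipschitz.

A **block algorithm of width $k$** starts from a point $x_0$. It may query distances, values of the $f_i$ and points of geodesic segments, all for listed points. It may also query the block resolvent

$$\operatorname*{argmin}_x\Big\{d^2(x,y)+\sum_{i\in S}q_if_i(x)\Big\},$$

where $y$ is listed, $q_i\ge0$, and $S$ has at most $k$ elements.

**Theorem 6.1.** *Let $k\ge1$, $m\ge2$ and $0<\varepsilon\le1/4$.*

*(i) Suppose that $\dim X\le k$ and that (6.1) has a minimizer within a known distance $R$ of $x_0$. A deterministic block algorithm of width $k$ finds $x$ with $f(x)\le\min f+\varepsilon R$, using $C_km^k(m\log(1/\varepsilon))^{C}$ queries.*

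*(ii) For every $N\ge1$ there is an instance in $\mathbb R^{k+1}$, with $R=1$ and with $k+1$ summands that are distances to half-spaces, on which every block algorithm of width $k$ has error at least $c_k/\sqrt N$ after $N$ queries.*

*Proof.* (i) Rescale so that $R=1/2$, and let $B$ be the closed ball of that radius about $x_0$. Add constants so that $0\le f_i\le1$ on $B$. By Lemma 5.1 it suffices to give a level test.

Suppose that $z\in B$ satisfies $f_i(z)\le\rho_i$ for all $i$. Let $x^*\in B$ be the projection of $x_0$ onto the intersection of the sets $C_i=\{f_i\le\rho_i+\delta\}$. Apply Theorem 2.2 to the $C_i$ and the open ball of radius $d(x_0,x^*)$ about $x_0$. Any subfamily with empty intersection must include the ball. So $x^*$ is also the projection of $x_0$ onto $\bigcap_{i\in S}C_i$ for some $S$ with at most $k$ elements.

For $x\in X$ put

$$v(x)=\sum_{i\in S}(f_i(x)-\rho_i-\delta)^+,\qquad t=\frac{v(x)}{v(x)+\delta}.$$

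The point $(1-t)x\oplus tz$ lies in $\bigcap_{i\in S}C_i$. Hence

$$d^2(x_0,x^*)\le d^2(x_0,x)+t\,d^2(x_0,z)\le d^2(x_0,x)+v(x)/\delta .$$

Thus $x^*$ minimizes $d^2(x_0,\cdot)+v/\delta$.

Apply Lemma 2.3 with $Q=\{1\}\times[0,1/\delta]^S$. The block resolvents involved lie within $k/\delta$ of $x_0$, so $A=O_k(\delta^{-2})$. With $O_k(\log(2/\delta))$ queries we obtain a point within $\delta$ of $x^*$. Its projection to $B$ takes one geodesic step and satisfies $f_i\le\rho_i+2\delta$ for all $i$. Trying every $S$ gives a level test with tolerance $2\delta$.

(ii) Let $e$ be a unit vector. Choose unit vectors $u_0,\dots,u_k\in e^\perp$ with $\langle u_i,u_j\rangle=-1/k$ for $i\ne j$. Put

$$\omega^2=\frac1{2k^2(k+1)N},\qquad n_i=u_i+\omega e .$$

Then $\langle n_i,n_j\rangle\le0$ for $i\ne j$.

Let $f_i$ be the distance to $\{\langle n_i,\cdot\rangle\le0\}$, with equal weights, and let $x_0=e$. The minimum is $f(0)=0$. On the cone $Z=\{x:\langle n_i,x\rangle\ge0\text{ for all }i\}$,

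$$f(x)=\frac{\omega\langle e,x\rangle}{\sqrt{1+\omega^2}} .$$

A block resolvent sends $x\in Z$ to $x'=x-\sum_i\mu_in_i$ with $\mu\ge0$. Here $\mu_i=0$ if $i\notin S$ or $\langle n_i,x'\rangle<0$. But $\mu_i=0$ implies $\langle n_i,x'\rangle\ge\langle n_i,x\rangle\ge0$. So $x'\in Z$.

Choose $j\notin S$. Then $\langle x-x',-u_j\rangle=|\mu|/k$, and $\langle x-x',x'\rangle\ge0$. It follows that

$$\frac{|\mu|^2}{k^2}\le\|x-x'\|_2^2\le\langle x-x',x\rangle\le|\mu|\,(k+1)\,\omega\langle e,x\rangle .$$

Therefore

$$\langle e,x'\rangle=\langle e,x\rangle-\omega|\mu|\ge\Big(1-\frac1{2N}\Big)\langle e,x\rangle .$$

Geodesic steps preserve $Z$ and every lower bound on $\langle e,\cdot\rangle$. After $N$ queries, all listed points satisfy $\langle e,x\rangle\ge1/2$, and so $f(x)\ge\omega/4$. ∎

## 7 Conclusions and Remarks

In these query models, the dimension decides whether splitting can be fast on all Hadamard spaces. For the Fermat–Torricelli problem, operations on $k$ points give polylogarithmic complexity exactly up to dimension $k$. For general Lipschitz convex summands, resolvents of $k$ terms have the same threshold. A barycenter of $k$ points is a resolvent of only $k-1$ squared distances, so distances to points gain exactly one dimension over general summands. Theorem 4.1 is responsible for this gain.

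The bounds count exact queries and not arithmetic operations. The lower bounds concern the stated operations, which do not include extension of geodesics. For fixed $m$, Theorem 1.1(i) gives an error of order $\exp(-N^{c/k})$ after $N$ queries, which is weaker than linear convergence. We do not know whether $O(\log(1/\varepsilon))$ queries suffice for all fixed $k$ and $m$, or whether randomization can be avoided for every $k$.
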